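# Optimal Tradeoffs for Combinations of Randomly Sampled Weak Classifiers on the Binary Perceptron Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ji and Ma proposed sampling perceptrons at random and combining the slightly accurate ones by a vote. We determine the limits of this approach on the problem they analyzed, in which inputs and candidate weight vectors are uniform on $\{-1,1\}^d$ and the target is a binary perceptron. Let $d$ be odd, let $T$ candidates be drawn, with $d\le T\le d^k$ for a fixed $k$, and let at most $S$ be kept. The attainable error is governed by $R=S\ln(eT/S)$. For $R$ below a small multiple of $d^3$, with high probability every vote has error at least of order $\min\{1,\sqrt{d/R}\}\,e^{-O(R/d^2)}$, whatever the selection rule and the real voting weights. A simple majority of candidates selected by their true errors matches this bound in expectation, up to the constants. In particular, zero error takes $\Theta(d^3)$ draws. We also show that voters drawn at one fixed Hamming distance from the target have an error floor, so the original generalization bound does not hold as stated.**

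***Index Terms*—Weak classifiers, random features, lower bounds, generalization error, space-complexity, time-complexity.**

## I. Introduction

A combined classifier built by random sampling has two costs. Time is spent on every candidate that is drawn, and space is spent on every candidate that is kept. One cost can be exchanged for the other, since a longer search finds better candidates and fewer of them are then needed. Both costs grow as the required generalization error decreases.

Ji and Ma [15] studied this exchange for learning a perceptron with binary weights. They analyzed one rule, in which the accepted classifiers are independent and have equal votes. Many other rules are available. A learner can choose candidates whose errors cancel, as boosting does, or fit a real weight to every candidate. How much could be gained in this way was left open.

We show that, on this problem and with polynomially many draws, these options gain only constant factors in space and time over a properly chosen acceptance test followed by a simple majority. This holds at every accuracy, from a small constant error down to zero. The main result is a lower bound that applies even to a learner who knows the target and has unlimited computing power.

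Section II gives the model and reviews related work. Section III shows that the acceptance condition of [15] must be changed, and Section IV gives a replacement. Section V states the matching bounds and their consequences, and Section VI concludes. The proofs are in the Appendixes.

## II. Background

### A. Performance and Efficiency

Let $\sigma(x)$ be the sum of the coordinates of $x$. The input $x$ is uniform on $\{-1,1\}^d$, and its label $t(x)$ is $+1$ if $\sigma(x)>0$ and $-1$ otherwise. By symmetry, any other target with weights $\pm1$ gives the same problem. Except in Theorem 1, $d$ is odd, so the perceptron $h_w(x)=\operatorname{sgn}(w\cdot x)$ with $w\in\{-1,1\}^d$ has no ties.

A *pool* consists of $T$ independent uniform vectors $w_1,\dots,w_T\in\{-1,1\}^d$. Write $h_i=h_{w_i}$. A *vote of size $S$* outputs $+1$ when

$$a_0+\sum_{i\in J}a_ih_i(x)\ge0,\qquad |J|\le S,\tag{1}$$

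and $-1$ otherwise. The set $J$ and the real numbers $a_i$ may depend on the pool and the target in any way. The generalization error is the probability that the output differs from $t(x)$. Space is measured by $S$, and time by the number of draws $T$. For $1\le S\le T$, put

$$R=S\ln(eT/S).\tag{2}$$

This quantity increases with $S$ and equals $T$ at $S=T$.

An integer $k\ge1$ is fixed throughout, and $d$ is sufficiently large in terms of $k$. The letters $c,C$ denote positive constants that depend only on $k$ and may change between occurrences. The same applies to constants in asymptotic notation.

### B. Previous Work

Combinations of weak classifiers originate in boosting [21], [10] and stochastic discrimination [17]. For the problem above, Ji and Ma [15, Th. 1] state the error bound

$$O\big(\nu'\ln S/\sqrt S\big)\tag{3}$$

for a majority of $S$ independent perceptrons with $\sigma(w)=d/\nu'$. Here $\nu'$ is proportional to their weakness factor. Their recommended choice $\nu'\asymp\sqrt d$ leads to estimates of $O(d\ln^2d/\epsilon^2)$ voters and $O(d^{3/2}\ln^2d/\epsilon^2)$ draws for error $\epsilon$.

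Randomly drawn hidden units are now called random features [20]. Widths sufficient for random layers to separate two classes are given in [7], [12]. The closest lower bounds are those of Yehudai and Shamir [22], Ghorbani *et al.* [11], and Hsu *et al.* [14]. They concern squared error. They do not bound classification error, because a function far from $t$ in mean square can have the correct sign everywhere.

Kamath *et al.* [16] study how many arbitrary features a class needs, including under classification error. A bound valid for arbitrary features cannot exceed $d$ here, since the $d$ coordinates represent every target exactly. We know of no earlier superlinear lower bound for (1) with unrestricted weights. The bound below reaches order $d^3$ and is tight.

Several ideas in our proof come from earlier work. The separation of a feature into a low-degree part and a nearly orthogonal remainder is used in [11]. One-dimensional perturbations that preserve low moments are used in [5]. Fixing some coordinates at random and biasing the others is used in [6], [2]. We also use the correction to limited independence from [1], and a truncation of products in the manner of [13].

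### C. Problems To Tackle

Three questions are addressed.

1) Which acceptance condition makes the error of a simple majority tend to zero?
2) Can another selection rule, or unequal weights, do substantially better?
3) How much space and time does each error level require?

## III. Weak Classifiers

The condition $\sigma(w)=d/\nu'$ in [15] fixes the Hamming distance between a weak classifier and the target. It also fixes $w\cdot x$ modulo 4 for each input $x$. For some inputs, the values of $w\cdot x$ nearest to zero are $-1$ and $3$. A small positive mean is then not enough to make the median positive.

*Theorem 1:* Let $d$ have either parity, with $w\cdot x=0$ classified as $+1$, as in [15]. Let $1\le s\le d/8$ and $s\equiv d\pmod2$, and put $\nu'=d/s$. For every odd $S$, the majority of $S$ independent uniform draws from $\{w:\sigma(w)=s\}$ has expected error at least $c\min\{1,\nu'/\sqrt d\}$.

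Appendix A contains the proof. For $\nu'\asymp\sqrt d$, the error stays above a constant however many voters are used, so (3) fails for large $S$. The cause is the Gaussian approximation in [15, eq. (13)], which omits a lattice term of order $d^{-1/2}$. Theorem 1 concerns the model analyzed in [15]. It does not concern the experiments there, which use real weights.

## IV. Algorithm

The floor disappears if all candidates above a suitable threshold are accepted. Given $S$ and $T$, proceed as follows.

1) Let $s$ be the least integer with $s\ge\sqrt{d\ln(eT/S)}$ and $s\equiv d\pmod4$.
2) Draw the pool, and accept $w_i$ if $\sigma(w_i)\ge s$.
3) Take a simple majority of the first $S$ accepted candidates, or of all of them if there are fewer. Break ties arbitrarily.

Step 2) is equivalent to a threshold on the generalization error of $h_i$, as shown in Appendix B. Like the analysis in [15], it assumes that this error is available. The lower bound needs no such assumption.

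## V. Theoretical Analysis

### A. The Results

We first bound the error of this algorithm. We then show that no vote from the pool does better, apart from constants. The space- and time-complexity follow by inverting the two bounds.

### B. Bounds on Generalization Error

*Theorem 2:* Let $d$ be odd and $1\le S\le T\le d^k$. The expected error of the algorithm is at most

$$C\min\{1,\sqrt{d/R}\}\,e^{-cR/d^2}.\tag{4}$$

If $R\ge Cd^3$, its error is zero with probability at least $1-2^{-d}$.

*Theorem 3:* Let $d$ be odd and $d\le T\le d^k$. With probability $1-O(1/d)$ over the pool, the following holds for all $1\le S\le T$ with $R\le cd^3$. Every vote of size $S$ has error at least

$$c\min\{1,\sqrt{d/R}\}\,e^{-CR/d^2}.\tag{5}$$

The proofs are in Appendixes B and C. With $\nu'=d/s$, the quantity $\sqrt{d/R}$ has order $\nu'/\sqrt S$. For $d\le R\le d^2$, the rate proposed by Ji and Ma, without its logarithm, is therefore attainable and optimal.

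The idea behind Theorem 3 is the following. On the two layers of the cube nearest the decision boundary on its positive side, a typical candidate has an average advantage of order $1/d$. We change the input distribution so that all the selected candidates favor the wrong answer at once. One block of coordinates supplies a nearly independent random sign for each candidate, and a second block is biased according to these signs. The resulting density has second moment $e^{O(1+R/d^2)}$. A comparison of norms, valid for all voting weights, turns this into a bound on the probability of error.

### C. Space- and Time-Complexity

For a sufficiently small constant $\epsilon_0>0$, define

$$M(\epsilon)=\begin{cases}d/\epsilon^2,&d^{-1/2}\le\epsilon\le\epsilon_0,\\[2pt] d^2\min\Big\{d,\ \ln\dfrac{e}{\epsilon\sqrt d}\Big\},&0\le\epsilon<d^{-1/2},\end{cases}\tag{6}$$

where $M(0)=d^3$.

*Corollary 1:* Let $d$ be odd, $d\le T\le d^k$, $1\le S\le T$, and $0\le\epsilon\le\epsilon_0$. If $R\le cM(\epsilon)$, then with probability $1-O(1/d)$ no vote of size $S$ has error at most $\epsilon$. If $R\ge CM(\epsilon)$, the algorithm has error at most $\epsilon$ with probability at least $0.9$.

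Appendix D gives the calculation. Since $R\le T$, with equality at $S=T$, the number of draws needed is $\Theta(M(\epsilon))$. Thus $\Theta(d^3)$ random binary perceptrons are necessary and sufficient for a weighted vote to reproduce one given binary perceptron.

### D. Tradeoffs Between Performance, Space-, and Time-Complexity

For $CM(\epsilon)\le T\le d^k$, the least number of voters is

$$S=\Theta\left(\frac{M(\epsilon)}{\ln(eT/M(\epsilon))}\right).\tag{7}$$

Additional polynomial time therefore saves at most a factor of order $\ln d$ in space. This saving is attained at $T=d^4$, where a small constant error takes $\Theta(d/\ln d)$ voters and zero error takes $\Theta(d^3/\ln d)$.

## VI. Conclusions

For the binary perceptron problem in odd dimension, we have determined up to constant factors the space and time needed by votes from a uniformly sampled pool of polynomial size. Fixing the Hamming distance of the voters leaves an error floor. Once that condition is replaced by a threshold on the error, testing candidates separately and counting their votes equally is optimal up to constants.

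Our lower bound does not cover superpolynomial pools, candidates with real weights and random thresholds, or nonlinear combining rules. The tradeoffs in those settings are left open.

## Appendix A: Proof of Theorem 1

*Proof:* Let $\delta\in\{0,1\}$ be the parity of $d$. Consider an input with $\sigma(x)=m$, where

$$0<m\le\min\{\sqrt d,\nu'/2\},\qquad s+m-d\equiv-\delta\pmod4.$$

Since $\nu'\ge8$, there are at least $c\min\{\sqrt d,\nu'\}$ such values of $m$. Each has probability at least $c/\sqrt d$.

Let $U=w\cdot x$, with $w$ uniform subject to $\sigma(w)=s$. The sum $\sum_l(1-w_l)(1-x_l)$ is divisible by 4, so $U\equiv-\delta\pmod4$. When $U=\alpha$, the four sign patterns of $(w_l,x_l)$ occur $(d+\alpha\pm(s+m))/4$ and $(d-\alpha\pm(s-m))/4$ times. The probability of this value is inversely proportional to the product of the four factorials. Hence

$$\frac{\Pr(U=\alpha+4)}{\Pr(U=\alpha)}=\frac{(d-\alpha)^2-(s-m)^2}{(d+\alpha+4)^2-(s+m)^2}.$$

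For $0\le4j\le d/4$, multiply these ratios and reverse the order of the numerators:

$$\frac{\Pr(U=4j+4-\delta)}{\Pr(U=-4j-\delta)}=\prod_{i=-j}^{j}\frac{(d+\delta+4i)^2-(s-m)^2}{(d+4-\delta+4i)^2-(s+m)^2}.$$

Each numerator is positive and each denominator is at most $2d^2$. Their difference is at least $4(d+2+4i)-4sm\ge d$, since $sm\le d/2$. It follows that

$$\Pr(U>0)\le\Big(1-\frac1{2d}\Big)\Pr(U\le0)+\Pr(U>d/4).$$

We have $EU=sm/d\le1/2$. By Hoeffding's inequality for sampling without replacement, the last term is at most $e^{-cd}$. Thus $\Pr(U\le0)>1/2$.

Each voter therefore misclassifies $-x$ with probability greater than $1/2$. So does a majority of any odd number of independent voters. Summing over these inputs proves the theorem. Q.E.D.

## Appendix B: Proof of Theorem 2

*Proof:* Let $f_N$ be the probability mass function of a sum of $N$ independent uniform signs. Stirling's formula gives

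$$f_N(\alpha)\asymp N^{-1/2}e^{-\alpha^2/2N}\qquad(\alpha\equiv N\ (\mathrm{mod}\ 2),\ |\alpha|\le N^{2/3}).\tag{8}$$

Since $\sqrt d\le s\le C\sqrt{d\ln d}$, the acceptance probability has order $(\sqrt d/s)e^{-s^2/2d}$. This is at least $cS/T$. By Chernoff's bound, at least $cS$ candidates vote, except with probability $e^{-cS}$.

For $\sigma(x)=m$, put $A(m)=E_w[\mathbf 1\{\sigma(w)\ge s\}h_w(x)]$. Then $A(-m)=-A(m)$. For even $m$, compare the inputs $(x',1)$ and $(x',-1)$ with $\sigma(x')=m$. Write $w=(w',w_d)$. The two values of $h_w$ differ by $2w_d\mathbf 1\{w'\cdot x'=0\}$. Averaging over $w_d$ gives

$$\begin{aligned}A(m+1)-A(m-1)&=\Pr(\sigma(w')=s-1,\ w'\cdot x'=0)\\&=f_{(d-1+m)/2}\Big(\frac{s-1}2\Big)f_{(d-1-m)/2}\Big(\frac{s-1}2\Big).\end{aligned}\tag{9}$$

These increments are nonnegative. If $4\mid m$ and $0\le m\le\sqrt d$, the condition $s\equiv d\pmod4$ supplies the parities required in (8), and the increment is at least $cd^{-1}e^{-s^2/2d}$. The increment at zero is $2A(1)$. Summing and dividing by the acceptance probability yields

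$$E_w[t(x)h_w(x)\mid\sigma(w)\ge s]\ge c\,s\,d^{-3/2}\min\{|\sigma(x)|,\sqrt d\}.$$

Given which candidates are accepted, they are independent with this conditional law. Hoeffding's inequality and the bound $R/d\le S$ now give

$$\Pr(\text{the vote errs at }x)\le2\exp\big(-cR\min\{\sigma(x)^2,d\}/d^2\big).\tag{10}$$

Each value of $\sigma(x)$ has probability at most $C/\sqrt d$. The expected error is therefore at most

$$\frac C{\sqrt d}\sum_{m\ge1}e^{-cRm^2/d^2}+2e^{-cR/d}\le C\sqrt{d/R}\;e^{-cR/(2d^2)}.$$

This proves (4), which is trivial for $R\le d$. A union bound in (10) over the $2^d$ inputs proves the assertion about zero error.

Finally, (9) is valid for every odd threshold. With threshold 1, interchanging $w$ and $x$ shows that $2A(m)$ is the correlation with $t$ of a perceptron having $\sigma(w)=m$. By (9), this correlation is nondecreasing in $m$, and it increases strictly from $s-2$ to $s$ when $s\equiv d\pmod4$. Step 2) is thus a threshold on the generalization error. Q.E.D.

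## Appendix C: Proof of Theorem 3

Set

$$L=\ln d,\quad K=40(k+1),\quad\eta=d^{-K/10},\quad H=4\lceil4\sqrt d\rceil,\quad p=2\lceil L^{11}\rceil,\quad r=64p^2.$$

For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Function norms use the relevant probability measure. We put $\operatorname{sgn}0=0$. Random signs are *$r$-wise independent* if any $r$ of them are independent and uniform.

### A. Tools

The slice $\Omega(N,m)=\{y\in\{-1,1\}^N:\sigma(y)=m\}$ carries the uniform measure. All slices below have $d/3\le N\le d$, $|m|\le2\sqrt d$, and $m\equiv N\pmod2$. We use the following published facts.

**(F1)** The functions on a slice form an orthogonal sum of spaces $V_j$, $0\le j\le(N-|m|)/2$. These are inequivalent, absolutely irreducible representations of the symmetric group, and

$$\dim V_j=\binom Nj-\binom N{j-1}\ge\frac1{N+1}\binom Nj.$$

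The sum $V_0+\dots+V_j$ consists of the polynomials of degree at most $j$ [4], [8].

**(F2)** A polynomial $f$ of degree at most $j$ on such a slice satisfies $\|f\|_{p'}\le(p')^{C_0j}\|f\|_2$ for $p'\ge2$, where $C_0$ is absolute. This is the hypercontractive consequence of [18]. It follows from [9, Ths. 1 and 2], since the transposition Laplacian has eigenvalue at most $2j/(N-1)$ on $V_j$.

**(F3)** Let $X$ be a function of independent uniform signs, and let $\Delta_iX$ be half the difference between its values when sign $i$ is $1$ and $-1$. If $\sum_i(\Delta_iX)^2\le b^2$ everywhere, then $\|X-EX\|_{p'}\le Cb\sqrt{p'}$ for $p'\ge2$ [3, Ch. 5]. If $X$ has degree at most two, then $EX^4\le81(EX^2)^2$ [19, Ch. 9].

**(F4)** A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $b$ with probability at most $e^{-b^2/8}$ [3, Ch. 6].

### B. Perceptrons on a Slice

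Call $u\in\{-1,1\}^N$ *typical* if $|\sigma(u)|\le2L\sqrt d$.

*Lemma 1:* Let $u$ be typical, let $y$ be uniform on $\Omega(N,m)$, and put $U=u\cdot y$.

(a) The values of $U$ lie in one residue class modulo 4. Every $\alpha$ in this class with $|\alpha|\le(K+1)H$ has probability at least $c_1/\sqrt d$, for a constant $c_1>0$.

(b) If $N$ is even, the total variation distance between $U$ and $-U$ is at most $C(|m\sigma(u)|d^{-3/2}+d^{-2})$.

*Proof:* With $N_\pm=(N\pm\sigma(u))/2$,

$$\Pr(U=\alpha)=f_{N_+}\Big(\frac{m+\alpha}2\Big)f_{N_-}\Big(\frac{m-\alpha}2\Big)\Big/f_N(m).$$

Part (a) follows from (8).

If $N$ is even, then $m$ is even, $N_+\equiv N_-\pmod2$, and the residue class is symmetric about zero. Put $G=\ln(f_{N_+}/f_{N_-})$. Since $f_N(b+2)/f_N(b)=(N-b)/(N+b+2)$, the mean value theorem in the variable $N$ gives

$$|G(b+2)-G(b)|\le C|\sigma(u)|(|b|+1)/d^2\qquad(|b|\le L\sqrt d).$$

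The function $G$ is even. For $|\alpha|\le L\sqrt d$, telescoping from $(\alpha-m)/2$ to $(\alpha+m)/2$ therefore gives

$$\left|\ln\frac{\Pr(U=\alpha)}{\Pr(U=-\alpha)}\right|\le\frac{C|m\sigma(u)|(|\alpha|+\sqrt d)}{d^2}=o(1).$$

Moreover,

$$EU^2=N+\frac{(\sigma(u)^2-N)(m^2-N)}{N(N-1)}\le Cd,$$

and $\Pr(|U|>L\sqrt d)\le2e^{-L^2/2}/f_N(m)\le d^{-2}$. Summing over $\alpha$ proves (b). Q.E.D.

Define a step function by

$$\psi(\alpha)=(-1)^i\binom{2K}{K+i}\Big/\binom{2K}K\quad\text{if }\alpha\in\Big[iH-\frac H2,\ iH+\frac H2\Big),\ |i|\le K,$$

and $\psi=0$ elsewhere. Then $|\psi|\le1$, and $\psi=1$ on the central interval. For typical $u$, define on the support of $U$

$$q_u(\alpha)=\frac{c_1\psi(\alpha)}{\sqrt d\,\Pr(U=\alpha)}.\tag{11}$$

For other $u$, put $q_u=0$. Lemma 1 gives $|q_u|\le1$.

The function $q_u(u\cdot y)$ is orthogonal to every polynomial in $y$ of degree at most $K$. To see this, condition the polynomial on $U$. This symmetrizes it within the two sign blocks of $u$, and gives a polynomial of degree at most $K$ in the block sums $(m\pm U)/2$. Its sum against $\psi$ over the residue class is a sum of finite differences of order $2K$ and step $H$, all of which vanish.

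*Lemma 2:* Let $\phi$ be a random function on a slice, with a permutation-invariant law. Suppose that $\|\phi\|_2\le1$ and that $\phi$ is orthogonal to all polynomials of degree at most $K$. Let $\phi_1,\dots,\phi_b$ be independent copies, with $1\le b\le r$. For every fixed function $\Psi$,

$$E\,\big|E_y[\phi_1\cdots\phi_b\Psi]\big|\le\eta^b\|\Psi\|_2.$$

*Proof:* Put $\kappa(y,y')=E\phi(y)\phi(y')$. Let $Z_j$ be the reproducing kernel of $V_j$ divided by $\dim V_j$. Then $|Z_j|\le1$ and $\|Z_j(y,\cdot)\|_2^2=1/\dim V_j$. By (F1) and Schur's lemma, $\kappa=\sum_{j>K}W_jZ_j$ with $W_j\ge0$ and $\sum_jW_j\le1$.

For $K<j\le\sqrt N$, (F1) and (F2) give

$$\|Z_j(y,\cdot)\|_r\le r^{C_0j}N^{-j/4}\sqrt{N+1}\le d^{1-0.24j}\le\eta^2.$$

For $j>\sqrt N$, we have $\dim V_j\ge2^{\sqrt N}/(N+1)$, so $\|Z_j(y,\cdot)\|_r\le(\dim V_j)^{-1/r}\le\eta^2$. Thus $\|\kappa(y,\cdot)\|_r\le\eta^2$ for every $y$. Using $2|\Psi(y)\Psi(y')|\le\Psi(y)^2+\Psi(y')^2$, we obtain

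$$E\big(E_y[\phi_1\cdots\phi_b\Psi]\big)^2=E_{y,y'}[\kappa(y,y')^b\Psi(y)\Psi(y')]\le\eta^{2b}\|\Psi\|_2^2.$$

Taking square roots proves the lemma. Q.E.D.

For even $m$ with $2\le m\le\sqrt d$, let $\mu_m$ be the equal mixture of the uniform measures on $\Omega(d,m-1)$ and $\Omega(d,m+1)$. Mixing adjacent slices cancels the lattice effect of Theorem 1.

*Lemma 3:* With probability $1-O(1/d)$, every $F$ in the span of $h_1,\dots,h_T$ satisfies $\|F\|_4\le C\|F\|_1$ under every $\mu_m$.

*Proof:* Work first on one slice $\Omega(d,m\pm1)$. Let $\phi_i$ be the projection of $h_i$ onto $\sum_{j>K}V_j$. Applying (F2) to $h_i-\phi_i$ shows that $\|\phi_i\|_6\le C$.

By Hoeffding's inequality, all $w_i$ are typical with probability $1-O(1/d)$. In that case $\|\phi_i\|_2\ge c_1$. Indeed, replace $\psi(\alpha)$ by $\psi(\alpha-H/2)$ in (11). The resulting function is still bounded by one and orthogonal to polynomials of degree at most $K$. In its correlation with $h_i$, the intervals with opposite nonzero indices cancel, leaving $c_1H/(4\sqrt d)\ge c_1$.

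Consider all ordered products of two or four of the $\phi_i$ in which some index occurs exactly once. Condition on the other factors and apply Lemma 2 with $b=1$. The sum of the absolute means of these products has expectation at most $CT^4\eta\le Cd^{-4}$. With probability $1-O(1/d)$, it is at most $1/d$ on every slice under consideration. Then, for all $a\in\mathbb R^T$,

$$\Big\|\sum_ia_i\phi_i\Big\|_2^2\ge(c_1^2-1/d)|a|^2,\qquad\Big\|\sum_ia_i\phi_i\Big\|_4^4\le C|a|^4.$$

The second bound holds because the remaining quadruples consist of two pairs.

The high-degree part of $F$ thus has comparable second and fourth norms. So does the low-degree part, by (F2). The two parts are orthogonal, so $\|F\|_4\le C\|F\|_2$. This inequality passes to an equal mixture of two slices, with a larger constant. Hölder's inequality $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$ finishes the proof. Q.E.D.

### C. Partitioning the Coordinates

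Let $n=\lfloor d/4\rfloor$ and $N=d-1-2n$, so that $N$ is even. For a permutation $\pi$ of the coordinates, consider inputs

$$x=\pi(y,z,-z,\zeta),\qquad y\in\Omega(N,m),\quad z\in\{-1,1\}^n,\quad\zeta\in\{-1,1\}.$$

Write $E_\pi$ for expectation with $y,z,\zeta$ independent and uniform. The average of $E_\pi$ over all $\pi$ is expectation under $\mu_m$.

For fixed $\pi$,

$$w_i\cdot x=U_i+2v_i\cdot z\pm\zeta,\qquad U_i=u_i\cdot y.$$

The $u_i$ are independent uniform sign vectors. The entries of the $v_i$ are independent and equal $-1,0,1$ with probabilities $1/4,1/2,1/4$. Since $U_i$ is even, the average of $h_i(x)$ over $\zeta$ is $\operatorname{sgn}(U_i+2v_i\cdot z)$. Put

$$q_i=q_{u_i}(U_i),\qquad\tau_i=1+\frac{|\sigma(w_i)|+|\sigma(u_i)|}{\sqrt d},\qquad\beta_i=\frac{m\tau_i}d.$$

Call $\pi$ *good* if the following four properties hold.

**(G1)** For all $i\ne j$, we have $|\sigma(w_i)|,|\sigma(u_i)|\le L\sqrt d$, $|v_i|^2\ge n/3$, and $|v_i\cdot v_j|\le L\sqrt n$.

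**(G2)** Every nonempty $J$ satisfies $\sum_{i\in J}\tau_i^2\le C|J|\ln(eT/|J|)$.

**(G3)** For every real $n\times n$ matrix $A$, all but at most $n^2/L^4$ indices satisfy $|Av_i|\le\|A\|_F+L^3\|A\|$.

**(G4)** For every $j$ and every even $m\in[2,\sqrt d]$,

$$E_y\sum_{I\not\ni j,\ 1\le|I|\le r}\Big|E_y\Big[\prod_{i\in I}q_i\ \Big|\ U_j\Big]\Big|\le d^{-2}.$$

*Lemma 4:* With probability $1-O(1/d)$ over the pool, at least half of all permutations are good.

*Proof:* By Markov's inequality, it suffices to show that a fixed $\pi$ is good with probability $1-O(1/d)$. Property (G1) follows from Hoeffding's inequality.

The $\tau_i$ are independent and uniformly subgaussian. For small $c$, Chebyshev's inequality gives $\sum_ie^{c\tau_i^2}\le CT$ with probability $1-O(1/T)$. Recall that $T\ge d$. Jensen's inequality then gives $\exp(c|J|^{-1}\sum_J\tau_i^2)\le CT/|J|$, which is (G2).

For (G3), take an $n^{-1/2}$-net of the operator-norm unit ball with at most $(3\sqrt n)^{n^2}$ members. For a member $A$, we have $E|Av_i|\le\|A\|_F$. By (F4), the probability that more than $n^2/L^4$ indices have $|Av_i|>\|A\|_F+L^3-2$ is at most

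$$\big(Te^{-(L^3-2)^2/8}\big)^{n^2/L^4}\le e^{-cn^2L^2}.$$

This permits a union bound over the net. Passing from a matrix of norm one to a nearest member changes each of $|Av_i|$ and $\|A\|_F$ by at most one. Scaling gives (G3).

Each term in (G4) equals $\sum_\alpha|E_y[\mathbf 1\{U_j=\alpha\}\prod_Iq_i]|$, with at most $d$ values of $\alpha$. Condition on $u_j$ and use Lemma 2. The whole sum has expectation at most $d\sum_{b\ge1}(T\eta)^b\le2dT\eta$. Markov's inequality and a union bound over $j$ and $m$ give failure probability at most $2d^{7/2}T^2\eta=O(1/d)$. Q.E.D.

### D. Changing the Input Distribution

Fix the pool, a good $\pi$, and $m$. For $\lambda\in[0,\infty)^T$, let $B$ be the $n\times T$ matrix with columns $\lambda_iv_i/\sqrt n$. Throughout this subsection, assume

$$|\lambda|^2\le n/2,\qquad\|B\|\le L^4.\tag{12}$$

Each row of $B$ has squared norm at most $1/2$. For $g\in\{-1,1\}^T$, put $\xi(g)=\sin(Bg)$, with the sine taken coordinatewise. Given $g$, draw the signs $z_l$ independently with means $\xi_l(g)/2$.

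*Lemma 5:* If $g$ is uniform and $|b|\le1$, then $\|b\cdot\xi(g)\|_{p'}\le CL^4\sqrt{p'}$ for all $p'\ge2$.

*Proof:* Taylor's formula gives $|\Delta_i\xi_l-B_{li}\cos((Bg)_l)|\le B_{li}^2$. In the vector $(\Delta_i(b\cdot\xi))_i$, the cosine terms have total Euclidean norm at most $\|B\|$. The error in coordinate $i$ is at most $\lambda_i^2/\sqrt n$. By (G1), $\lambda_i\le\sqrt3\|B\|$, so the errors have norm at most $2\|B\|$. The function $b\cdot\xi$ is odd and has mean zero. Apply (F3). Q.E.D.

*Lemma 6:* Fix $j$ and the value of $g_j$. If the other $g_i$ are $r$-wise independent, the law of $v_j\cdot z$ is within total variation distance $d^{-2}$ of its law when they are fully independent.

*Proof:* The variable takes at most $d$ integer values. By Fourier inversion, it suffices to show that the two characteristic functions differ by at most $d^{-3}$ everywhere. With $b_l=v_{jl}\xi_l/2$, the characteristic function given $g$ is

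$$\varphi(\theta)=\prod_{l:\,v_{jl}\ne0}(\cos\theta+\mathrm ib_l\sin\theta).$$

If $|\sin\theta|>L/\sqrt n$, then (G1) gives $|\varphi(\theta)|\le(1-\frac34\sin^2\theta)^{n/6}\le e^{-L^2/8}$, which is small enough.

Otherwise $|\tan\theta|\le2L/\sqrt n$. Put

$$G(s)=\prod_l(1+\mathrm isb_l\tan\theta),\qquad X=v_j\cdot\xi/\sqrt n,$$

so that $\varphi(\theta)=(\cos\theta)^{|v_j|^2}G(1)$. The inequality $|1+s|^2\le\exp(2\operatorname{Re}s+|s|^2)$ gives, for complex $s$,

$$|G(s)|\le\exp\big(L|X||s|+L^2|s|^2/2\big).$$

Let $\rho=p/(L(|X|+\sqrt p))$. By Cauchy's estimate on $|s|=\rho$, the coefficient of degree $i$ in $G$ has modulus at most $e^{3p/2}\rho^{-i}$. Let $G_0$ be the sum of the coefficients of degree less than $p$.

If $\rho\ge2$, then $|G(1)-G_0|\le2e^{3p/2}\rho^{-p}$. If $\rho<2$, then $|G_0|\le pe^{3p/2}(2/\rho)^p$ and $|\varphi(\theta)|\le1\le(2/\rho)^p$. In both cases,

$$\big|\varphi(\theta)-(\cos\theta)^{|v_j|^2}G_0\big|\le(CL/p)^p(X^p+p^{p/2}).\tag{13}$$

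Both $G_0$ and $X^p$ are polynomials of degree at most $p$ in $\xi$. For each, the absolute values of the coefficients sum to at most $d^p$. Every monomial is an average of unimodular multiples of functions $e^{\mathrm i\gamma\cdot g}$, where $\gamma$ is a signed sum of at most $p$ rows of $B$. In particular, $|\gamma|\le p$.

Remove the fixed factor involving $g_j$, and expand the exponential through degree $r-1$. The expansion has the same mean under the two laws. Under either law, the mean modulus of the remainder is at most

$$(p\sqrt r)^r/r!\le(e/8)^r\le2^{-r},$$

by Khintchine's inequality. Hence the means of $G_0$ and of $X^p$ each differ between the two laws by at most $d^p2^{1-r}\le2^{-p}$.

Under full independence, Lemma 5 gives $EX^p\le2(CL^4\sqrt p)^p$, where the factor two allows for fixing $g_j$. Under either law, the right side of (13) thus has mean at most $(CL^5/\sqrt p)^p\le2^{-p}$. The characteristic functions differ by at most $3\cdot2^{-p}\le d^{-3}$. Q.E.D.

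Call $j$ *stable* for $\lambda$ if $E(v_j\cdot\xi(g))^2\le4n$ for uniform $g$. The next lemma moves the means of all stable classifiers at once, in any prescribed directions.

*Lemma 7:* For every $\chi\in\{-1,0,1\}^T$, there are a function $D(y,z)\ge0$ and numbers $\Gamma_j$ such that

$$E_\pi D^2\le e^{|\lambda|^2/2},\qquad\big|E_\pi[Dh_j]-\chi_j\Gamma_j\big|\le C_1\beta_j\quad\text{for all }j,$$

and $\Gamma_j\ge c_2\lambda_j$ for every stable $j$. Here $C_1$ and $c_2$ are positive constants.

*Proof:* Draw $y$ uniformly. Given $y$, draw the signs $g_i$ independently with means $\chi_iq_i$. Draw $z$ from $g$ as above, and draw $\zeta$ uniformly. We compute the mean of $h_j$ in this experiment, and then truncate its density.

*Step 1: Replacing the other signs.* The law of $g_j$ given $y$ depends only on $U_j$. Given $(U_j,g_j)$, the mean of $g_I=\prod_{i\in I}g_i$, for $j\notin I$, is therefore

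$$b_I=\prod_{i\in I}\chi_i\cdot E_y\Big[\prod_{i\in I}q_i\ \Big|\ U_j\Big].$$

For each such $I$ with $1\le|I|\le r$, add to the conditional law the measure of density $|b_I|-b_Ig_I$ with respect to uniform signs. Then normalize. This cancels all these means and changes the law by at most $\sum_I|b_I|$ in total variation. The other signs are now $r$-wise independent.

By (G4) and Lemma 6, we may therefore make the $g_i$, $i\ne j$, uniform and independent of each other and of $(U_j,g_j)$. The mean of $h_j$ changes by $O(d^{-2})$.

Write $U=U_j$ and $V=2v_j\cdot z$. After this replacement, $(U,g)$ has density $1+\chi_jq_jg_j$ with respect to the law in which $g$ is uniform and independent of $U$. With expectations under the latter law, the mean of $h_j$ is

$$E\operatorname{sgn}(U+V)+\chi_j\Gamma_j,\qquad\Gamma_j=E[q_jg_j\operatorname{sgn}(U+V)].$$

The variable $V$ is symmetric and independent of $U$. The absolute value of the first term is thus at most the total variation distance between $U$ and $-U$. By Lemma 1, this is at most $C\beta_j$.

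*Step 2: Bounding $\Gamma_j$.* Let $Q$ be the multilinear extension of $z\mapsto E_U[q_j\operatorname{sgn}(U+2v_j\cdot z)]$. Let $\xi^\pm$ be $\xi(g)$ with $g_j=\pm1$. Then

$$\Gamma_j=\tfrac12E[Q(\xi^+/2)-Q(\xi^-/2)].$$

Fix $l$ with $v_{jl}\ne0$, and put $V'=V-2v_{jl}z_l$. The quantity

$$\tfrac12[\operatorname{sgn}(\alpha+V'+2)-\operatorname{sgn}(\alpha+V'-2)]$$

equals one at $\alpha=-V'$, one half at $\alpha=-V'\pm2$, and zero at other even $\alpha$. Its sum over either even residue class modulo 4 is one. By (11), at any $\bar z\in[-1,1]^n$,

$$v_{jl}\,\partial_lQ(\bar z)=c_1\omega_l/\sqrt d,$$

where $\omega_l$ is an average of values of $\psi$ at points within distance 4 of $-V$. In this average, $z$ has independent coordinates with mean $\bar z$. In particular,

$$0\le1-\omega_l\le2\Pr(|V|\ge7\sqrt d\mid\bar z).$$

Choose $\bar z$ uniformly on the segment from $\xi^-/2$ to $\xi^+/2$. If $j$ is stable, then

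$$E(v_j\cdot\bar z)^2\le\tfrac14E[(v_j\cdot\xi^+)^2+(v_j\cdot\xi^-)^2]\le2n.$$

Thus $EV^2\le4(n+2n)\le3d$, and $E(1-\omega_l)\le6/49$.

Put $\theta_l=\sum_{i\ne j}B_{li}g_i$. Then $E(1-\cos\theta_l)\le E\theta_l^2/2\le1/4$. Since $(1-\cos\theta_l)(1-\omega_l)\ge0$, we obtain

$$E[\omega_l\cos\theta_l]\ge1-\tfrac14-\tfrac6{49}>\tfrac12.$$

Also $\xi_l^+-\xi_l^-=2v_{jl}\cos\theta_l\sin(\lambda_j/\sqrt n)$. Integrating the gradient of $Q$ along the segment and using $|v_j|^2\ge n/3$ gives

$$\Gamma_j=\frac{c_1}{2\sqrt d}\sin\Big(\frac{\lambda_j}{\sqrt n}\Big)\sum_{l:\,v_{jl}\ne0}E[\omega_l\cos\theta_l]\ge c_2\lambda_j.$$

*Step 3: Truncating the density.* Let $\mathcal E$ be the event $|Bg|^2\le2|\lambda|^2$. We have $\|B\|_F\le|\lambda|$. For uniform $g$, (G1) shows that $Z=|Bg|^2-\|B\|_F^2$ satisfies

$$EZ^2=2\sum_{i\ne i'}\lambda_i^2\lambda_{i'}^2(v_i\cdot v_{i'})^2/n^2\le2|\lambda|^4L^2/n.$$

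By (F3) and Markov's inequality for $Z^4$, the event $\mathcal E$ fails with probability at most $CL^4/n^2$. The same bound holds under $r$-wise independence, because $Z^4$ has degree at most eight.

Each $g_j$ has mean zero in the original experiment. The correction in Step 1 therefore puts the law of $g$ within distance $d^{-2}$ of an $r$-wise independent law. Hence $\mathcal E$ fails in that experiment with probability at most $1/d$. Define

$$D(y,z)=E\Big[\mathbf 1_{\mathcal E}\prod_l\big(1+\xi_l(g)z_l/2\big)\ \Big|\ y\Big],$$

where the expectation is over $g$. Truncation changes the mean of $h_j$ by at most $1/d\le\beta_j$. By Jensen's inequality and $|\xi|\le|Bg|$,

$$E_\pi D^2\le E\Big[\mathbf 1_{\mathcal E}\prod_l(1+\xi_l^2/4)\Big]\le e^{|\lambda|^2/2}.$$

Q.E.D.

### E. Completion of the Proof

Fix a pool for which Lemmas 3 and 4 hold. Everything below is deterministic given the pool, so it applies to all votes at once.

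Take a vote (1), and put $F=\sum_{j\in J}a_jh_j$. This function is odd. If $\sigma(x)>0$ and $F(x)\le0$, then $a_0+F(x)\le a_0+F(-x)$, so at least one of $x,-x$ is misclassified. Each slice used in the measures $\mu_m$ has probability at least $c/\sqrt d$ and occurs in at most two of them. Hence

$$\text{error}\ge\frac c{\sqrt d}\sum_m\mu_m(F\le0).\tag{14}$$

Fix $m$ and a good $\pi$. Put $\lambda_j=(2C_1+1)\beta_j/c_2$ for $j\in J$, and $\lambda_j=0$ otherwise. By (G2),

$$|\lambda|^2\le Y_m:=C_2m^2R/d^2$$

for a constant $C_2$. Choose the constant in the hypothesis $R\le cd^3$ so that $Y_2\le n/2$. We claim that, if $Y_m\le1$ or $m=2$, there is a function $D\ge0$ with

$$E_\pi D^2\le4e^{Y_m/2},\qquad E_\pi[DF]\le-\sum_{j\in J}|a_j|\beta_j.\tag{15}$$

Suppose first that $|\lambda|\le1$. Then (12) holds. Every index is stable, because $E(v_j\cdot\xi)^2\le nE|Bg|^2\le n$. Lemma 7, with $\chi_j=-\operatorname{sgn}a_j$ on $J$ and zero elsewhere, gives (15).

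Now suppose that $m=2$. By (G1), $\lambda_j\le CL/d$. Consequently,

$$\sum_{j\in I}\lambda_j^2\le C/L^2\le1\quad\text{whenever }|I|\le n^2/L^4.\tag{16}$$

For a unit vector $b$, apply (G3) to $A=bb^{\mathsf T}$, and use (16) for the exceptional indices. This gives

$$|B^{\mathsf T}b|^2=\frac1n\sum_j\lambda_j^2(b\cdot v_j)^2\le\tfrac12(1+L^3)^2+1\le L^8.$$

Thus (12) holds.

Next apply (G3) to $A=(E\xi\xi^{\mathsf T})^{1/2}$, with $g$ uniform. We have $\|A\|_F\le\sqrt n$, and Lemma 5 gives $\|A\|\le CL^4$. For all but $n^2/L^4$ indices,

$$E(v_j\cdot\xi)^2=|Av_j|^2\le(\sqrt n+CL^7)^2\le4n.$$

Let $I$ be the set of unstable indices in $J$, and let $\lambda'$ agree with $\lambda$ on $I$ and vanish elsewhere. By (16), $|\lambda'|\le1$, so every index is stable for $\lambda'$.

Apply Lemma 7 twice. First use $\lambda$, with $\chi_j=-\operatorname{sgn}a_j$ on $J\setminus I$ and zero elsewhere. Then use $\lambda'$, with these signs on $I$ and zero elsewhere. Let $D$ be the sum of the two functions. Each $j\in J$ contributes at most $|a_j|(-c_2\lambda_j+2C_1\beta_j)=-|a_j|\beta_j$ to $E_\pi[DF]$. This proves (15).

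We next bound the mean of $F$ under $\mu_m$. This measure is obtained by placing a uniform sign in a random coordinate and a uniform element of $\Omega(d-1,m)$ in the others. Averaging over that sign and using Lemma 1(b) gives

$$|E_{\mu_m}h_j|\le C\big(m(|\sigma(w_j)|+1)d^{-3/2}+d^{-2}\big)\le C\beta_j.$$

Put $F_-=\max\{-F,0\}$. By (15) and the Cauchy–Schwarz inequality,

$$|E_{\mu_m}F|\le C\sum_{j\in J}|a_j|\beta_j\le CE_\pi[DF_-]\le Ce^{Y_m/4}(E_\pi F_-^2)^{1/2}.$$

Square the outer inequality and average over the good permutations, which are at least half of all permutations. With norms under $\mu_m$, this gives $|EF|\le Ce^{Y_m/4}\|F_-\|_2$. Lemma 3 and Hölder's inequality now yield

$$c\|F\|_4\le\|F\|_1=EF+2EF_-\le Ce^{Y_m/4}\|F\|_4\,\mu_m(F\le0)^{1/4}.$$

Therefore

$$\mu_m(F\le0)\ge ce^{-Y_m}\qquad\text{if }Y_m\le1\text{ or }m=2.\tag{17}$$

This also holds when $\|F\|_4=0$, since the probability is then one.

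Let $m_0=\min\{\sqrt d,\ d/\sqrt{C_2R}\}$. If $m_0\ge2$, there are at least $m_0/4$ even integers in $[2,m_0]$, and each has $Y_m\le1$. Equations (14) and (17) give error at least $c\min\{1,\sqrt{d/R}\}$.

If $m_0<2$, then $\sqrt{d/R}\le C/\sqrt d$. The term $m=2$ gives error at least $cd^{-1/2}e^{-4C_2R/d^2}$. In both cases, (5) follows. Q.E.D.

## Appendix D: Proof of Corollary 1

*Proof:* Let $\gamma>0$ be a sufficiently small constant, and suppose that $R\le\gamma M(\epsilon)$. Theorem 3 applies, since $M(\epsilon)\le d^3$.

If $\epsilon\ge d^{-1/2}$, then $R\le d^2$, and (5) is at least $c\min\{1,\epsilon/\sqrt\gamma\}$. This exceeds $\epsilon$ when $\epsilon_0$ and $\gamma$ are small. If $0<\epsilon<d^{-1/2}$, write $\epsilon=e^{1-b}/\sqrt d$ with $b>1$. Then (5) is at least

$$cd^{-1/2}\min\{\sqrt d,(\gamma b)^{-1/2}\}\,e^{-b/2}>\epsilon.$$

If $\epsilon=0$, it suffices that (5) is positive.

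Conversely, let $R\ge CM(\epsilon)$ with $C$ large. If $M(\epsilon)=d^3$, use the last assertion of Theorem 2. Otherwise (4) is at most $\epsilon/10$, and Markov's inequality applies.

For (7), write $M=M(\epsilon)$, $b=\ln(eT/M)$, and $S=\gamma M/b$. Then

$$R=\gamma M\left(1+\frac{\ln(b/\gamma)}b\right).$$

This is below $cM$ for a sufficiently small constant $\gamma$. It exceeds $CM$ for a sufficiently large constant $\gamma$, provided that $T/M$ is large enough. Q.E.D.
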